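# On the Range of Complexities of Declarative Database Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta rules describe database repairs in which one deletion may trigger others. Gilad, Deutch and Roy gave delta programs for which deciding the size of a minimum repair is NP-hard under *independent* and *step* semantics. We determine all the complexities that these two problems can have for a fixed program. For any two nontrivial languages in NP, there is a single program whose two problems are polynomial-time many-one equivalent to the two languages, respectively. The program is non-recursive, uses no comparisons, and has at most three atoms in each rule body. If E ≠ NE, this statement fails for two atoms, and it also fails for programs without cascading deletions. When inequalities are allowed, every language in NP is also polynomial-time Turing equivalent to estimating the minimum repair size of some program within a factor of $|D|^{1-\varepsilon}$, where $D$ is the database. Finally, with the repair size as the parameter, independent semantics is always fixed-parameter tractable, while step semantics can be W[1]-hard.

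## 1 Introduction

Repairing an inconsistent database with as few deletions as possible is a well-studied problem [12, 17, 18, 19]. For some constraint languages its complexity is fully classified. For example, the problem for a fixed set of functional dependencies (FDs) is either in PTime or NP-complete [17].

Gilad, Deutch and Roy [13] proposed *delta rules*, a language that covers both denial constraints and deletion triggers, and gave it four semantics. End and stage semantics can be evaluated in polynomial time. For independent and step semantics, their main complexity result (Proposition 4.2 of [13]) exhibits programs for which it is NP-hard to decide whether $k$ deletions suffice. It does not say which other complexities occur, or whether the complexity under one semantics constrains the complexity under the other.

We answer both questions. Our starting point is that minimizing deletions can test properties that the rules cannot state.

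**Example 1.1.** A database stores authors, their listings on retracted papers, and a single report. For every such listing, either the listing or the author must be removed. Removing an author invalidates the report:

$$
\begin{aligned}
\Delta_{\mathit{Author}}(a) &\;{:}{-}\; \mathit{Author}(a),\ \mathit{Listed}(a,p)\\
\Delta_{\mathit{Listed}}(a,p) &\;{:}{-}\; \mathit{Author}(a),\ \mathit{Listed}(a,p)\\
\Delta_{\mathit{Report}} &\;{:}{-}\; \mathit{Report},\ \Delta_{\mathit{Author}}(a)
\end{aligned}
$$

If $b$ authors have listings, at least $b$ deletions are needed. A repair of size exactly $b$ cannot afford to delete the report, so it must delete all listings of these authors. Such a repair exists exactly when each of them has one listing. The program therefore tests an FD, although it cannot say that two values differ.

### Our Contributions

**Every pair of complexities occurs.** For any nontrivial $L_1,L_2\in\mathrm{NP}$, we construct one program whose decision problem is many-one equivalent to $L_1$ under independent semantics and to $L_2$ under step semantics (Theorem 4.2). Both problems always lie in NP, so this characterizes the nontrivial pairs. The hardness result of [13] corresponds to $L_1=L_2=\mathrm{SAT}$. Our programs have no comparisons, at most three atoms per body (*width* 3), and one level of cascading (*depth* 1).

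**The width and the depth are optimal, if E ≠ NE.** Under this assumption, some language in NP is not equivalent to the independent-semantics problem of any program of width 2, or of any program without cascades (Theorem 4.4). Table 1 summarizes the situation.

**Approximation and small repairs.** With three inequality comparisons, every language in NP is equivalent both to computing the minimum repair size of a program and to estimating it within $|D|^{1-\varepsilon}$ (Theorem 5.1). We also compare the two semantics when the repair size is a parameter (Proposition 5.2).

| Programs | Complexities under independent semantics |
|---|---|
| Width 1 | PTime |
| Width 2, or depth 0 | Some are NP-complete [17], but not all of NP occurs if E ≠ NE |
| Width 3 and depth 1, without comparisons | Every nontrivial language in NP |

*Table 1: Complexities up to polynomial-time many-one equivalence.*

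## 2 Preliminaries

We follow the model of [13].

**Delta programs.** A database $D$ is a finite set of tuples over a fixed schema. Each ordinary relation $R$ has a *delta relation* $\Delta_R$, which records the tuples deleted from $R$. A *delta rule* has the form

$$\Delta_R(\mathbf X)\;{:}{-}\;R(\mathbf X),Q_1(\mathbf Y_1),\dots,Q_l(\mathbf Y_l),$$

where each $Q_i$ is an ordinary or a delta relation. A body may also contain comparisons such as $x\ne y$. A *program* is a finite set of rules, and it is *comparison-free* if it contains no comparisons. We allow nullary relations. A nullary atom $M$ can be replaced by $M(1)$, since atoms in [13] may contain constants.

The *width* of a program is the largest number of relational atoms in a body, counting $R(\mathbf X)$. A program has *depth 0* if no body contains a delta atom. It has *depth 1* if every delta relation that occurs in a body is derived only by rules whose bodies have no delta atoms. Such programs are non-recursive.

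**Semantics.** For $S\subseteq D$, write $D[S]=(D\setminus S)\cup\Delta(S)$. The set $S$ is *stabilizing* if no rule body is satisfied in $D[S]$. The database is *stable* if the empty set is stabilizing. The set $S$ is *reachable* if it can be listed as $f_1,\dots,f_m$ so that, for each $i$, some rule derives $\Delta(f_i)$ in $D[\{f_1,\dots,f_{i-1}\}]$.

Independent semantics returns a smallest stabilizing set, whose size we denote by $\mathrm{ind}(P,D)$. Step semantics returns a smallest reachable stabilizing set, whose size is $\mathrm{step}(P,D)$. Thus $\mathrm{ind}(P,D)\le\mathrm{step}(P,D)$. For a fixed program $P$, define

$$\mathrm{IND}(P)=\{(D,k):\mathrm{ind}(P,D)\le k\},\qquad \mathrm{STEP}(P)=\{(D,k):\mathrm{step}(P,D)\le k\}.$$

Both problems are in NP, since one can guess the set and the order of deletion.

**Complexity.** A language $L\subseteq\{0,1\}^*$ is *nontrivial* if it is neither empty nor $\{0,1\}^*$. It is *tally* if $L\subseteq 1^*$. We write $\equiv$ for equivalence under polynomial-time many-one reductions. E and NE denote deterministic and nondeterministic time $2^{O(n)}$.

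## 3 Framework for Simulating Computations

An equivalence requires control of the minimum repair on *every* database, including those that encode a computation incompletely or incorrectly. We now develop the tools for this. Full proofs of all statements appear in the appendix.

### 3.1 Blocks, Stars, and Alarms

**Definition 3.1.** A *block type* is a list $(B_1,\dots,B_r)$ of relations of equal arity, with $1\le r\le3$. It contributes the rules

$$\Delta_{B_i}(\mathbf z)\;{:}{-}\;B_1(\mathbf z),\dots,B_r(\mathbf z)\qquad(1\le i\le r).$$

Its *block* at $\mathbf d$ is $\{B_1(\mathbf d),\dots,B_r(\mathbf d)\}$. The block *exists* if all these tuples are in $D$.

A *star type* is a pair of atoms $(A(\mathbf u),N(\mathbf z))$, where $\mathbf u$ is a subvector of $\mathbf z$. It contributes the two rules with body $A(\mathbf u),N(\mathbf z)$, one for each head. A *star* consists of an $A$-tuple of $D$, its *center*, and all $N$-tuples of $D$ that join with it, its *leaves*. A star must have at least one leaf.

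In both cases $\mathbf z$ is a vector of distinct variables, and different types use different relations. We call these rules *base rules*. Let $b(D)$ be the total number of stars and existing blocks.

**Definition 3.2.** A *choice* is a set that selects exactly one tuple from each existing block and each star, and contains nothing else. It may select a leaf only if that leaf is the only one in its star.

Let $M$ be a further, nullary, relation. An *alarm* is a rule $\Delta_M\;{:}{-}\;M,\varphi$, where $\varphi$ consists of one or two delta atoms over relations of the base rules. We specify an alarm by writing $\varphi$. A set $S$ *raises* the alarm if $\varphi$ is satisfied in $\Delta(S)$. The set is *quiet* if it raises no alarm.

In Example 1.1, the first two rules form a star type and the third is an alarm.

**Proposition 3.3.** *Let $P$ consist of base rules and alarms. If $M\notin D$ or $D$ has a quiet choice, then $\mathrm{ind}(P,D)=\mathrm{step}(P,D)=b(D)$. Otherwise both values are $b(D)+1$.*

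Every such program is comparison-free, has depth 1, and has width at most 3.

### 3.2 Clauses

An alarm reads at most two deletions. We express longer conditions by a variant of the usual splitting of a long clause into short ones.

A *test* is a set of delta atoms, and it is true if at least one of them holds. The *presence test* of a block consists of the delta atoms of all its tuples. Under every choice, this test is true exactly when the block exists.

**Definition 3.4.** A *clause* over $\mathbf z$ is a list of tests $\theta_1,\dots,\theta_m$ with variables in $\mathbf z$. It is implemented by fresh block types $(\mathit{Left}_i,\mathit{Here}_i,\mathit{Right}_i)$ of arity $|\mathbf z|$, for $1\le i\le m$, called *pointers*, and by the following alarms:

- $\Delta_{\mathit{Left}_1}(\mathbf z)$;
- $\Delta_{\mathit{Right}_m}(\mathbf z)$;
- $\Delta_{\mathit{Right}_i}(\mathbf z),\Delta_{\mathit{Left}_{i+1}}(\mathbf z)$, for $i<m$;
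- $\Delta_{\mathit{Here}_i}(\mathbf z),\psi$, for every $i$ and every atom $\psi\in\theta_i$.

The clause is *armed* at $\mathbf d$ if its $m$ pointer blocks exist at $\mathbf d$. Tests may mention pointer relations only in presence tests.

**Proposition 3.5.** *Fix the selections in all stars and in all existing blocks other than pointers. They extend to a choice that raises no alarm of a clause if and only if every clause has a false test at every $\mathbf d$ where it is armed.*

### 3.3 Groups of Implications

By omitting a pointer tuple, a database can switch off a single instance of a clause. This could alter the simulated computation. We therefore tie clauses together so that they are switched off all at once.

A *flag* $Y$ is a block type $(Y^+,Y^-)$. We say that $Y(\mathbf d)$ is *true* if $Y^+(\mathbf d)$ is selected. An *implication* has the form

$$\psi_1\wedge\dots\wedge\psi_r\ \to\ Y_1(\mathbf z_1)\vee\dots\vee Y_s(\mathbf z_s),$$

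where the $\psi_j$ are delta atoms and the $Y_j$ are flags. Implications do not mention pointers or the flags *Ready* introduced next.

**Definition 3.6.** A *group* over $\mathbf z$ is a finite set of implications with variables in $\mathbf z$. It is implemented by a fresh flag $\mathit{Ready}$ of arity $|\mathbf z|$ and the following clauses over $\mathbf z$.

1. Each implication gives a clause with the one-atom tests
$$\Delta_{\mathit{Ready}^+}(\mathbf z),\ \psi_1,\dots,\psi_r,\ \Delta_{Y_1^-}(\mathbf z_1),\dots,\Delta_{Y_s^-}(\mathbf z_s).$$
2. One *control clause* has the test $\Delta_{\mathit{Ready}^-}(\mathbf z)$, the presence tests of all pointers of the clauses in item 1, and the presence tests of all flags $Y_j(\mathbf z_j)$ on right-hand sides in the group.

The group is *enabled* at $\mathbf d$ if the block $\mathit{Ready}(\mathbf d)$ exists, the control clause is armed at $\mathbf d$, and all its presence tests are true at $\mathbf d$.

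Being enabled depends only on $D$ and can be checked in polynomial time.

**Proposition 3.7.** *Fix the selections in all stars and in all existing blocks other than pointers and Ready flags. They extend to a choice that raises no alarm of a group if and only if every implication holds at every $\mathbf d$ where its group is enabled.*

### 3.4 The Program of a Language

Fix $L\in\mathrm{NP}$ and a polynomial-time verifier whose certificates for $w$ have length exactly $p(|w|)$. We use the computation tableau of Cook [9] with a clock, so that the time at which a rejection appears does not depend on the certificate.

**Proposition 3.8.** *There are a finite set $\Gamma$, a subset $\Gamma_{\rm rej}$, maps*

$$\iota:\{0,1,\#\}\times\{0,1\}\to\Gamma,\qquad \delta_0:\Gamma^2\to\Gamma,\qquad \delta:\Gamma^3\to\Gamma,$$

*and a polynomially bounded, polynomial-time computable function $T(w)\ge|w|$ with the following property. For infinite sequences $a$ over $\{0,1,\#\}$ and $y$ over $\{0,1\}$, define*

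$$
\begin{aligned}
\lambda(0,i)&=\iota(a_i,y_i),\\
\lambda(t+1,0)&=\delta_0\big(\lambda(t,0),\lambda(t,1)\big),\\
\lambda(t+1,i+1)&=\delta\big(\lambda(t,i),\lambda(t,i+1),\lambda(t,i+2)\big).
\end{aligned}
$$

*Then $\lambda(t,0)\in\Gamma_{\rm rej}$ if and only if $a$ begins with $w\#$ for some $w\in\{0,1\}^*$, $t\ge T(w)$, and the first $p(|w|)$ bits of $y$ are not a certificate for $w$.*

**Definition 3.9.** The program $P_L$ has:

- the star types $(A_0,F(x))$, $(A_1(x),N_1(x,x'))$ and $(A_2(x'),N_2(x,x'))$;
- a unary block type $(W_\sigma)$ for each letter $\sigma\in\{0,1,\#\}$;
- a binary flag $Y_\gamma$ for each $\gamma\in\Gamma$.

It has the following *direct* alarms:

- **(a)** the three alarms $\Delta_{A_0}$, $\Delta_{A_1}(x)$ and $\Delta_{A_2}(x)$;
- **(b)** $\Delta_{N_1}(x,x'),\Delta_F(x')$;
- **(c)** $\Delta_{W_\sigma}(x),\Delta_{W_{\sigma'}}(x)$, for each pair of distinct letters;
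- **(d)** $\Delta_F(o),\Delta_{Y_\gamma^+}(u,o)$, for each $\gamma\in\Gamma_{\rm rej}$.

We abbreviate $\Delta_F(x)$ as $\mathrm{first}(x)$, the conjunction $\Delta_{N_1}(x,x')\wedge\Delta_{N_2}(x,x')$ as $\mathrm{next}(x,x')$, and $\Delta_{W_\sigma}(x)$ as $\mathrm{letter}_\sigma(x)$. On a left-hand side, $Y_\gamma$ stands for $\Delta_{Y_\gamma^+}$.

Finally, $P_L$ implements four groups. Each contains the displayed implication for all letters $\sigma$ and all $\alpha,\beta,\gamma\in\Gamma$.

**G1**, over $(o)$:
$$\mathrm{first}(o)\wedge\mathrm{letter}_\sigma(o)\to Y_{\iota(\sigma,0)}(o,o)\vee Y_{\iota(\sigma,1)}(o,o).$$

**G2**, over $(o,x,x')$:
$$\mathrm{first}(o)\wedge\mathrm{next}(x,x')\wedge\mathrm{letter}_\sigma(x')\wedge Y_\alpha(o,x)\to Y_{\iota(\sigma,0)}(o,x')\vee Y_{\iota(\sigma,1)}(o,x').$$

**G3**, over $(u,u',o,x)$:
$$\mathrm{first}(o)\wedge\mathrm{next}(u,u')\wedge\mathrm{next}(o,x)\wedge Y_\alpha(u,o)\wedge Y_\beta(u,x)\to Y_{\delta_0(\alpha,\beta)}(u',o).$$

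**G4**, over $(u,u',x,x',x'')$:
$$
\begin{aligned}
&\mathrm{next}(u,u')\wedge\mathrm{next}(x,x')\wedge\mathrm{next}(x',x'')\\
&\quad\wedge Y_\alpha(u,x)\wedge Y_\beta(u,x')\wedge Y_\gamma(u,x'')\to Y_{\delta(\alpha,\beta,\gamma)}(u',x').
\end{aligned}
$$

## 4 Complexity of Minimum Repairs

**A common language for both semantics.** We first show that $P_L$ has exactly the complexity of $L$.

**Theorem 4.1.** *For every nontrivial $L\in\mathrm{NP}$, the program $P_L$ is comparison-free, has width 3 and depth 1, and satisfies*
$$\mathrm{IND}(P_L)=\mathrm{STEP}(P_L)\equiv L.$$

*Proof sketch.* By Proposition 3.3, the only question is whether $D$ has a quiet choice. As in Example 1.1, the stars and alarms (a) and (b) force first and next to describe a simple path that is determined by $D$. Along this path, the enabled groups determine a part of the tableau, which can be found in polynomial time. If this part ends before the clock does, a quiet choice exists. Otherwise one exists exactly when the word on the path belongs to $L$. ∎

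**Different languages for the two semantics.** Independent semantics depends only on the bodies of the rules, whereas step semantics also depends on their heads. We use this to make either problem tractable while preserving the other. Combining the two variants gives our main result.

**Theorem 4.2.** *For all nontrivial $L_1,L_2\in\mathrm{NP}$, there is a comparison-free program $P$ of width 3 and depth 1 such that*
$$\mathrm{IND}(P)\equiv L_1\qquad\text{and}\qquad\mathrm{STEP}(P)\equiv L_2.$$

For example, one program is equivalent to graph isomorphism under independent semantics and to the decision version of factoring under step semantics.

**Corollary 4.3.** *Assume PTime ≠ NP. For either semantics, some comparison-free program of width 3 and depth 1 has a problem that is neither in PTime nor NP-complete. It is also undecidable whether the problem of a given such program is in PTime.*

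**Smaller width or depth.** Call a rule *plain* if its body has no delta atom, or has exactly one ordinary atom and one delta atom. Plain rules express denial constraints and cascades along foreign keys. Every program of width at most 2 or of depth 0 consists of plain rules.

**Theorem 4.4.** *Let $P$ consist of plain rules, with comparisons and recursion allowed. If $\mathrm{IND}(P)$ reduces to a tally language by a polynomial-time many-one reduction, then it is in PTime. If $P$ has depth 0, the same holds for $\mathrm{STEP}(P)$. Consequently, if E ≠ NE, then Theorems 4.1 and 4.2 fail for width 2 and fail for depth 0, even with comparisons.*

*Proof sketch.* For these programs, a partial repair can be removed from the database and forgotten. This makes the problem disjunctively self-reducible, and Berman's pruning argument [3] applies. ∎

## 5 Approximation and Small Repairs

We now consider two common ways of handling an intractable problem.

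### 5.1 Approximating the Repair Size

A *$\rho$-estimate* of a value $v$ is a number between $v$ and $\rho v$. Under both semantics, a $|D|$-estimate is trivial: return 0 if $D$ is stable, and $|D|$ otherwise. A polynomial improvement on this can have the complexity of any language in NP.

**Theorem 5.1.** *For every $L\in\mathrm{NP}$, there is a program $P$ of width 3 and depth 1, whose only comparisons are three inequalities, such that:*

1. *$\mathrm{ind}(P,D)=\mathrm{step}(P,D)$ for all $D$, and this value is computable in polynomial time with one query to $L$;*
2. *for every fixed $0<\varepsilon<1$, the language $L$ is decidable in polynomial time from one $|D|^{1-\varepsilon}$-estimate of this value.*

*There is also a comparison-free program of width 3 and depth 1 for which computing a $|D|^{1-\varepsilon}$-estimate is NP-hard under either semantics, for every fixed $0<\varepsilon<1$.*

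Hence, unless PTime = NP, no polynomial-time heuristic for either semantics guarantees the ratio $|D|^{1-\varepsilon}$ on all programs.

### 5.2 Repairs of Bounded Size

Theorem 4.2 treats the two semantics symmetrically. They behave differently when $k$ is a parameter.

**Proposition 5.2.** *For every program $P$ of width $r$, $\mathrm{IND}(P)$ is decidable in time $r^k|D|^{O(1)}$, and $\mathrm{STEP}(P)$ is decidable in time $|D|^{k+O(1)}$. There is a comparison-free program of width 3 and depth 1 for which $\mathrm{STEP}(P)$ is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), this problem has no algorithm with running time $g(k)|D|^{o(k)}$ for any computable $g$.*

## 6 Related Work

**Data repair.** The closest work is [13], which introduces the model and proves NP-hardness by reductions from vertex cover. Livshits, Kimelfeld and Roy [17] prove a decidable dichotomy for minimum repairs under FDs, and propose extending it to richer constraints. By Corollary 4.3, it cannot be extended to delta rules unless PTime = NP. Miao et al. [19] study approximation for FDs. Lopatenko and Bertossi [18] study cardinality repairs under denial constraints, including their parameterized complexity. The first algorithm in Proposition 5.2 is the usual bounded search tree for hitting sets.

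**Resilience.** For comparison-free programs of depth 0, independent semantics is the resilience problem of a union of conjunctive queries. Dichotomies are known for self-join-free conjunctive queries [12] and, under bag semantics, for incidence-acyclic unions [6]. Our construction relies on delta atoms and does not apply to this setting.

**Fragments that capture NP.** Feder and Vardi [11] showed that dropping any one of the three restrictions that define monotone monadic SNP without inequality gives a class containing an equivalent of every NP problem. Barsukov and Madelaine [2] give a detailed account of this simulation. We take two ideas from it: marking the well-formed part of the input, and using a machine whose timing does not depend on its guesses.

Our clauses, however, are guarded by input tuples and use neither inequalities nor negated input relations. They thus resemble guarded monotone SNP [4], for which dichotomies are known in special cases [1]. We obtain the additional power from minimum cardinality, as in Example 1.1. The groups of Section 3.3 keep the simulation correct at width 3.

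**Self-reducibility.** Theorem 4.4 combines a self-reduction with results of Berman [3] and Book [7]. Bodirsky and Guzmán-Pro [5] prove an analogous limitation for extensional ESO, also under the assumption E ≠ NE.

**Boolean optimization.** Independent semantics is reduced to Min-Ones SAT in [13]. Hardness of approximation within polynomial factors is known for Min-Ones problems [15], so the last sentence of Theorem 5.1 is of a familiar kind. The main content of that theorem is the equivalence with a prescribed language.

## 7 Conclusions and Future Work

We have shown that every pair of nontrivial NP languages occurs, up to many-one equivalence, as the pair of repair problems of a comparison-free delta program. Three atoms per body and one level of cascading suffice, and neither bound can be lowered if E ≠ NE.

Two questions remain. Theorem 4.4 does not cover step semantics for programs of width 2 with cascades, and we do not know whether these realize all of NP. We also do not know whether the inequalities can be removed from the equivalence in Theorem 5.1.

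## Appendix: Full Proofs

### Proofs from Section 3

*Proof of Proposition 3.3.* The stars and existing blocks are pairwise disjoint. No base rule is satisfied in $D[S]$ if and only if $S$ meets every existing block and contains, for every star, its center or all its leaves. Hence every stabilizing set has at least $b(D)$ tuples other than $M$. A stabilizing set of size exactly $b(D)$ is a choice. It does not contain $M$, so it must be quiet if $M\in D$. This proves the lower bounds on ind.

Every choice $S$ is reachable. Indeed, each selected tuple is derived from a body inside its own block or star, which the other deletions do not touch. If $M\notin D$ or $S$ is quiet, then $S$ is stabilizing. Otherwise an alarm derives $\Delta_M$, and $S\cup\{M\}$ is reachable and stabilizing. This proves the matching upper bounds on step. ∎

*Proof of Proposition 3.5.* Tests mention pointers only through presence tests. The truth value of every test is therefore determined by $D$ and the fixed selections.

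Suppose that an extension raises no alarm of a clause, and consider a clause armed at $\mathbf d$. Its last pointer does not select *Right*. Let $i$ be the first pointer that does not select *Right*. It cannot select *Left*, because either $i=1$ or pointer $i-1$ selects *Right*. So it selects *Here*, and $\theta_i$ is false.

Conversely, suppose that the condition holds. For each clause and each $\mathbf d$, pick $i$ such that pointer $i$ does not exist or $\theta_i$ is false. In the existing pointers, select *Right* before $i$, *Here* at $i$, and *Left* after $i$. This raises no alarm of the clause at $\mathbf d$. Different clauses, and different values of $\mathbf d$, use different pointer blocks, so these selections are compatible. ∎

*Proof of Proposition 3.7.* Suppose that an extension raises no alarm of a group, and consider a group enabled at $\mathbf d$. Its control clause is armed and all its presence tests are true. By Proposition 3.5, $\Delta_{\mathit{Ready}^-}(\mathbf d)$ is false. The block $\mathit{Ready}(\mathbf d)$ exists, so $\mathit{Ready}^+(\mathbf d)$ is selected.

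The presence tests also show that the clause of each implication is armed at $\mathbf d$. This clause therefore has a false test. Either some $\psi_j$ is false, or some $Y_j^-$ is not selected. In the latter case $Y_j$ is true, because its block exists. So the implication holds.

Conversely, suppose that the condition holds. Select $\mathit{Ready}^+(\mathbf d)$ where the group is enabled, and $\mathit{Ready}^-(\mathbf d)$ in all other existing Ready blocks.

- If the group is enabled at $\mathbf d$, the first test of the control clause is false. The clause of each implication has a false test because the implication holds.
- If it is not enabled at $\mathbf d$, then $\Delta_{\mathit{Ready}^+}(\mathbf d)$ is a false test in the clause of each implication. Moreover, the control clause is unarmed, or one of its presence tests is false, or $\mathit{Ready}(\mathbf d)$ does not exist. In the last case its first test is false.

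Proposition 3.5 now supplies the selections in the pointers. ∎

*Proof of Proposition 3.8.* Run two deterministic one-tape machines side by side, on separate tracks of a one-way infinite tape. Each track starts with a copy of $a$ and $y$. Each machine first moves right to the first $\#$, and runs forever if there is none. From then on it treats the letters of $a$ beyond that $\#$ as blanks. Let $w$ be the word before the $\#$.

The first machine checks the certificate in $y$. It halts on cell 0, in an accepting or a rejecting state, within $q(|w|)$ steps for some polynomial $q$. The second machine ignores $y$, counts to $q(|w|)+|w|$, and halts on cell 0. Its halting time depends only on $w$, is polynomially bounded, and is at least $q(|w|)+|w|$. A halted machine keeps its configuration forever.

A symbol of $\Gamma$ records the contents of a cell and the states of the heads on it. The map $\iota$ produces special initial symbols without heads. In the first step these become ordinary symbols, and $\delta_0$ places both heads on cell 0. Afterwards, $\delta_0$ and $\delta$ perform one step of both machines.

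Let $\Gamma_{\rm rej}$ consist of the symbols that show the first machine in its rejecting state and the second in its halting state. Let $T(w)$ be one more than the halting time of the second machine. It can be computed by simulation, and the stated property follows. ∎

### Proofs from Section 4

*Proof of Theorem 4.1.* The program consists of base rules and alarms. This gives the syntactic claims and, by Proposition 3.3, the equality of the two problems. We determine when an arbitrary database $D$ has a quiet choice.

**The path.** By (a), a quiet choice selects no center. So every star must have exactly one leaf, and that leaf is selected. Every choice also selects all $W_\sigma$-tuples. Call $D$ *regular* if every star has exactly one leaf, and the leaves and $W_\sigma$-tuples together raise neither (b) nor (c). Regularity can be checked in polynomial time, and an irregular database has no quiet choice.

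Assume that $D$ is regular, and consider only choices that select the leaves. The predicates first, next and $\mathrm{letter}_\sigma$ are then determined by $D$.

- By the three star types, at most one element is first, and every element has at most one successor and at most one predecessor under next.
- By (b), the first element has no predecessor.
- By (c), every element has at most one letter.

Following next from the first element therefore gives a maximal path $e_0,\dots,e_n$ of distinct elements. If no element is first, the path is empty.

**Live positions.** A *position* is a pair $(t,i)$ of nonnegative integers with $t+i\le n$. An empty path has no positions. Each position has a group instance and a set of parents:

| Position | Group instance | Parents |
|---|---|---|
| $(0,0)$ | G1 at $(e_0)$ | none |
| $(0,i)$, $i>0$ | G2 at $(e_0,e_{i-1},e_i)$ | $(0,i-1)$ |
| $(t,0)$, $t>0$ | G3 at $(e_{t-1},e_t,e_0,e_1)$ | $(t-1,0),(t-1,1)$ |
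| $(t,i)$, $t,i>0$ | G4 at $(e_{t-1},e_t,e_{i-1},e_i,e_{i+1})$ | $(t-1,i-1),(t-1,i),(t-1,i+1)$ |

Inductively, a position $(t,i)$ is *live* if its group instance is enabled, all its parents are live, and, when $t=0$, the element $e_i$ has a letter. The live positions can be computed in polynomial time. Let $a_i$ be the letter of $e_i$ if $(0,i)$ is live, and let $a_i=0$ for all other $i\ge0$. For a bit sequence $y$, let $\lambda_y$ be the tableau of $a$ and $y$.

**Claim.** *A regular database has a quiet choice if and only if there is a sequence $y$ such that $\lambda_y(t,0)\notin\Gamma_{\rm rej}$ for all live positions $(t,0)$.*

Take a quiet choice. By Proposition 3.7, all enabled implications hold. Using G1 and G2, and induction on $i$, we can pick for each live $(0,i)$ a bit $y_i$ such that $Y_{\iota(a_i,y_i)}(e_0,e_i)$ is true. Set the remaining bits to 0. Using G3 and G4, and induction on $t$, we see that $Y_{\lambda_y(t,i)}(e_t,e_i)$ is true at every live position. Since (d) is not raised, $y$ is as required.

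Conversely, let $y$ be as in the claim. For each live $(t,i)$, make $Y_{\lambda_y(t,i)}(e_t,e_i)$ true. Its block exists, because it occurs on a right-hand side of an enabled group instance. In every other existing block of a flag $Y_\gamma$, select $Y_\gamma^-$. Alarms (a)–(c) are not raised, by regularity. Alarm (d) is not raised, by the choice of $y$.

Now consider an implication of an enabled group instance whose left-hand side is true. True flags occur only at live positions, only $e_0$ is first, and successors are unique. Inspecting G1–G4, the instance is therefore the one assigned in the table to a position whose parents are live. For G1 and G2, the left-hand side also provides the required letter. So this position is live.

Each live position has exactly one true flag. The symbols on the left-hand side are thus the entries of $\lambda_y$ at the parents, and the right-hand side holds by the definition of $\lambda_y$. Proposition 3.7 extends these selections to a quiet choice. This proves the claim.

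**Reduction to $L$.** Call a regular database *complete* if $a$ begins with $w\#$ for some $w\in\{0,1\}^*$ and some position $(t,0)$ with $t\ge T(w)$ is live. By the claim and Proposition 3.8, a regular database that is not complete has a quiet choice. A complete database has one if and only if $w\in L$.

Given $(D,k)$, apply Proposition 3.3. The answer can be computed in polynomial time unless $M\in D$, $k=b(D)$, and $D$ is complete. In that case, output $w$. In all other cases, output a fixed member or a fixed non-member of $L$, according to the answer.

**Reduction from $L$.** Given $w$, let $n=T(w)$. Let $D_w$ consist of:

- $M$, $A_0$ and $F(0)$;
- $A_1(i)$, $A_2(i+1)$, $N_1(i,i+1)$ and $N_2(i,i+1)$, for $0\le i<n$;
- the $W_\sigma$-tuples that spell $w\#^{\,n+1-|w|}$ on $0,\dots,n$;
- all tuples over $\{0,\dots,n\}$ in every flag relation and every pointer relation.

All arities are at most 5, so $D_w$ can be built in polynomial time. It is regular, and every position is live. It is therefore complete, with word $w$. Hence $w\in L$ if and only if $(D_w,b(D_w))\in\mathrm{IND}(P_L)$. ∎

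*Proof of Theorem 4.2.* We build two programs and take their union.

**The first program.** Obtain $P_1$ from $P_{L_1}$ by keeping only one base rule of each type. For a block type, keep the rule that deletes from its first relation. For a star type, keep the rule that deletes the center. The set of rule bodies is unchanged, so $\mathrm{IND}(P_1)=\mathrm{IND}(P_{L_1})\equiv L_1$.

Let $S_0$ be the choice that selects the first tuple of each existing block and the center of each star. Only tuples of $S_0\cup\{M\}$ can be derived, and a reachable stabilizing set must contain all of $S_0$. Thus $\mathrm{step}(P_1,D)$ is $b(D)$ if $M\notin D$ or $S_0$ is quiet, and is $b(D)+1$ otherwise. This value is computable in polynomial time.

**The second program.** Obtain $P_2$ from $P_{L_2}$ by replacing each rule $\Delta_{W_\sigma}(x)\;{:}{-}\;W_\sigma(x)$ with

$$\Delta_{W_\sigma}(x)\;{:}{-}\;W_\sigma(x),W'_\sigma(x),$$

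where $W'_\sigma$ is a new relation from which no rule deletes. Under step semantics, $W'_\sigma$ never changes. Hence $\mathrm{step}(P_2,D)=\mathrm{step}(P_{L_2},D^-)$, where $D^-$ omits all $W'_\sigma$-tuples and every $W_\sigma(e)$ with $W'_\sigma(e)\notin D$. Every database for $P_{L_2}$ arises as $D^-$ by adding the matching $W'_\sigma$-tuples. So $\mathrm{STEP}(P_2)\equiv L_2$.

The bodies of $P_2$ are those of the program in which $(W_\sigma,W'_\sigma)$ is a block type. Proposition 3.3, applied to that program, therefore gives $\mathrm{ind}(P_2,D)$. For a quiet choice to exist, every star must have one leaf and the leaves must not raise (b).

These conditions are also sufficient. Select the leaves, select $W'_\sigma$ in every existing letter block, and select $Y_\gamma^-$ in every existing block of a flag $Y_\gamma$. No direct alarm is raised, and every implication has a false left-hand side. Proposition 3.7 gives a quiet choice. So $\mathrm{ind}(P_2,D)$ is computable in polynomial time.

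**The union.** Rename relations so that the two schemas are disjoint, and let $P=P_1\cup P_2$. A database splits as $D_1\cup D_2$, and under either semantics its value is the sum of the values of the two parts. Subtracting the polynomial-time summand from $k$ reduces $\mathrm{IND}(P)$ to $\mathrm{IND}(P_1)$, and $\mathrm{STEP}(P)$ to $\mathrm{STEP}(P_2)$. A negative difference means that the answer is no. For the converse reductions, leave the other part empty. ∎

*Proof of Corollary 4.3.* If PTime ≠ NP, some language in NP is neither in PTime nor NP-complete [16]. Apply Theorem 4.1 to it.

For a Turing machine $H$, let

$$L_H=\{1\}\cup\{0x: x\in\mathrm{SAT}\text{ and }H\text{ halts on empty input within }|x|\text{ steps}\}.$$

This language is nontrivial. A verifier for it, with a polynomial time bound, can be computed from $H$. Hence so can $P_{L_H}$. If $H$ halts, then $L_H$ is NP-complete. Otherwise $L_H=\{1\}$. A decision procedure for tractability would thus decide the halting problem. ∎

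*Proof of Theorem 4.4.* Draw an arc $f\to f'$ between tuples of $D$ if $\Delta(f)$ and $f'$ satisfy the body of a rule with a delta atom. A set is stabilizing if and only if it is closed under arcs and meets every satisfying assignment in $D$ of the other rules. Let $C(f)$ be the closure of $\{f\}$ under arcs.

For $S\supseteq C(f)$, this description shows that $S$ is stabilizing for $D$ if and only if $S\setminus C(f)$ is stabilizing for $D\setminus C(f)$. Every nonempty stabilizing set contains some $C(f)$. So for unstable $D$,

$$(D,k)\in\mathrm{IND}(P)\iff\exists f\in D:\ \big(D\setminus C(f),\,k-|C(f)|\big)\in\mathrm{IND}(P).$$

At depth 0 no body reads a delta relation. So for unstable $D$, we have $(D,k)\in\mathrm{STEP}(P)$ if and only if $(D\setminus\{f\},k-1)\in\mathrm{STEP}(P)$ for some $f$ such that $\Delta(f)$ is derivable in $D$.

In both cases, instances with $k<0$ are negative, and stable instances with $k\ge0$ are positive. We obtain a tree of depth and branching at most $|D|$, in which an internal node is positive exactly when one of its children is.

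Let $h$ be a reduction to a tally language. Search the tree depth-first, and stop at the first positive leaf. Skip a node if its image under $h$ is not in $1^*$, or equals the image of a node whose search has already failed. Only negative nodes are skipped, so the search is correct.

There are polynomially many possible images in $1^*$. Expanded nodes with the same image lie on a single branch, since otherwise the later one would have been skipped. The search therefore takes polynomial time.

Finally, if E ≠ NE, there is a tally language in NP that is not in PTime [7]. It is nontrivial, and by the above it is not equivalent to $\mathrm{IND}(P)$ for any program $P$ of plain rules. ∎

### Proofs from Section 5

*Proof of Theorem 5.1.* Start with $P_L$. Make $M$ unary, writing every alarm as $\Delta_M(v)\;{:}{-}\;M(v),\varphi$ with a fresh variable $v$. Add three alarms:

- $\Delta_F(x),\ \Delta_F(x'),\ x\ne x'$;
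- $\Delta_{N_1}(u,x),\ \Delta_{N_1}(u,x'),\ x\ne x'$;
- $\Delta_{N_2}(x,u),\ \Delta_{N_2}(x',u),\ x\ne x'$.

Call the result $P$. No choice raises a new alarm, so the quiet choices are those of $P_L$. Let $m$ be the number of $M$-tuples in $D$. We claim that both semantics have value $b(D)$ if a quiet choice exists, and $b(D)+m$ otherwise.

The upper bounds, and the lower bound $b(D)$, follow as in Proposition 3.3. Suppose that a stabilizing set $S$ leaves some $M$-tuple undeleted. Then $S$ is quiet. By (a) it contains no center, so it contains all leaves. By the new alarms, every star has exactly one leaf. Since $S$ also meets every existing block, it contains a choice. This choice is quiet, because subsets of quiet sets are quiet.

Hence, if there is no quiet choice, every stabilizing set contains all $M$-tuples and at least $b(D)$ other tuples. This proves the claim. Item 1 now follows from the analysis in the proof of Theorem 4.1.

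For item 2, let $s\ge2$ be the number of tuples of $D_w$ other than $M$. Fix an integer $c\ge2/\varepsilon$. Obtain $D$ from $D_w$ by replacing $M$ with $m=s^c$ unary $M$-tuples. Then $b(D)\le s$ and $|D|\le2s^c$, so

$$|D|^{1-\varepsilon}\,b(D)<2s^{\,c-c\varepsilon+1}\le 2s^{\,c-1}\le m.$$

An estimate is therefore below $m$ if $w\in L$, and at least $m$ if $w\notin L$.

In these databases every star already has one leaf, so the three new alarms are not needed for item 2. Omitting them and taking $L=\mathrm{SAT}$ gives the comparison-free program. ∎

*Proof of Proposition 5.2.* For independent semantics, start with $S=\emptyset$. If a body is satisfied in $D[S]$, its delta atoms remain true as $S$ grows. Every stabilizing superset of $S$ must therefore contain one of the at most $r$ ordinary tuples of this assignment. Branching on these tuples to depth $\min(k,|D|)$ gives the stated time. For step semantics, enumerate all sequences of at most $k$ tuples.

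For the lower bound, use the program

$$
\begin{aligned}
\Delta_V(i,u)&\;{:}{-}\;V(i,u),\ K(i)\\
\Delta_K(i)&\;{:}{-}\;K(i),\ \Delta_V(i,u)\\
\Delta_B(i,u,j,v)&\;{:}{-}\;B(i,u,j,v),\ \Delta_V(i,u),\ \Delta_V(j,v).
\end{aligned}
$$

Given a graph with at least $\ell\ge1$ vertices, let $D$ contain $K(i)$ and $V(i,u)$ for all $1\le i\le\ell$ and all vertices $u$. Add $B(i,u,j,v)$ whenever $1\le i<j\le\ell$ and the vertices $u,v$ are equal or non-adjacent.

Let $S$ be reachable and stabilizing. If $K(i)\notin S$, the first rule forces every $V(i,u)$ into $S$, and the body of the second rule is then satisfied. So $K(i)\in S$. By reachability, some $V(i,u_i)$ is also in $S$. If $|S|\le2\ell$, these are all the tuples of $S$, and the third rule shows that $u_1,\dots,u_\ell$ form a clique of size $\ell$.

Conversely, given such a clique, delete $V(i,u_i)$ and then $K(i)$, for each $i$. This gives a reachable stabilizing set of size $2\ell$.

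We have reduced $\ell$-Clique to $\mathrm{STEP}(P)$ in polynomial time, with $k=2\ell$. The clique problem is W[1]-hard [10]. Under ETH [14], it has no algorithm with running time $g(\ell)n^{o(\ell)}$ on $n$-vertex graphs for any computable $g$ [8]. Both lower bounds follow. ∎
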